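\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\fin}{\hfill$\square$\medskip}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Rigidity and existence of additive quantile predictors\\ for Markov fields with monotone pair interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider real-valued Markov fields on $\Z^N$ with at least four neighbours and with positive, continuous, strictly monotone pair interactions. We classify the conditional laws for which one conditional quantile, of one arbitrary order, is a sum of bi-Lipschitz functions of the neighbours. These functions must be multiples of a single function, with equal coefficients at opposite sites. Every sum of this form occurs, and it determines the whole conditional law up to one positive parameter. In particular, within this class, one affine conditional quantile forces a Gaussian conditional autoregression. Stationary fields with these conditional laws exist when the Lipschitz constants add up to less than one. No moment, mixing, differentiability or isotropy condition is assumed.
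\end{abstract}

\section{Introduction}
Let $(\xi_i,\ i\in\Z^N)$ be a real-valued, strictly stationary random field, and let $\V$ be a set of $d$ nonzero sites. Suppose that the law of $\xi_0$ given all the other values depends only on $\tilde\xi_0=(\xi_j,\ j\in\V)$. We write $f(\cdot|x)$ for its density when $\tilde\xi_0=x$, and $\mu_p(x)$ for its quantile of order $p\in(0,1)$. Dabo-Niang and Thiam \cite{DT} predict an unobserved site by a kernel estimate of $\mu_{1/2}$, and they use two other quantiles as a predictive interval. This calls for smoothing in dimension $d$, with $d=4$ or $16$ in their simulations. The usual way to avoid such smoothing is to assume that the target is linear or additive,
\begin{equation}\label{add}
\mu(x)=a+\sum_{j\in\V}\varphi_j(x_j),\qquad \varphi_j(0)=0 .
\end{equation}
We ask which functions \eqref{add} can be a conditional quantile of a spatial process, and what one such quantile says about the others.

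For forecasts of a time series the question does not arise. Any function of the past can be combined with any noise whose $p$th quantile is zero, and the slopes may even vary with $p$, as in Koenker and Xiao \cite{KX}. In space, the conditional laws at different sites must be compatible. Besag \cite{Be} solved this compatibility problem when the conditional laws are assumed to belong to a one-parameter exponential family, and obtained the auto-models. The nonparametric literature has mostly worked around it. Hallin et al.\ \cite{HLY} leave the conditional quantile unstructured. Gao et al.\ \cite{GLT} and Lu et al.\ \cite{LLTY} use additive functions as approximations of the conditional mean, and the latter point out that the nonlinear autoregressions of time series have lacked a spatial counterpart. Linear and additive quantiles are also fitted node by node in graphical models \cite{AKT,BCC,GBM}, where they need not come from any joint law.

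The closest results that we know concern a single conditioning variable. Letac et al.\ \cite{LMP} for the median, and Piccioni et al.\ \cite{PKL} for every $p$, proved that if $m$ is the $p$th quantile of $e^{my}\pi(dy)$ for all real $m$, then $\pi$ is normal. Barnes et al.\ \cite{BDLP} proved the corresponding fact for a posterior median under Gaussian noise. In these results the interaction between the two variables is given, and the problem reduces to a convolution equation. The characterizations of the normal law in Kagan et al.\ \cite[Chapter 7]{KLR} likewise rest on translation invariance. For conditional means on $\Z$, Bryc \cite{Br} showed that linear two-sided regressions do not force normality.

Here all the interactions are unknown functions of two variables, and only one quantile is prescribed. We assume $d\ge4$, positive and continuous pair interactions with strictly monotone likelihood ratios, and bi-Lipschitz components $\varphi_j$. Under these conditions we prove that \eqref{add} is a conditional quantile if and only if $\varphi_j=b_jT$ for one function $T$, with $b_j=b_{-j}$. The conditional laws having this quantile then form a family with exactly one positive parameter. For affine $T$ they are the Gaussian conditional autoregressions. For every other $T$ they are nonlinear bilateral quantile autoregressions, which have stationary solutions under a contraction condition.

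Two ideas are borrowed. The passage from a quantile equation to an integral equation with a positive kernel comes from \cite{LMP,PKL}. Moving two observations in opposite directions, so as to reach Cauchy's equation, goes back to Gauss's derivation of the normal law. Since we have no convolution equation, the main work is a Liouville theorem for an unknown inhomogeneous kernel. The estimates it needs at infinity come from reading each interaction from both of its ends.

Section 2 describes the model. Section 3 contains the hypotheses, the results and their consequences for prediction. Section 4 gives examples, and the proofs are in Section 5.

\section{Conditional quantiles of a pair interaction field}
Let $\V\subset\Z^N\setminus\{0\}$ be finite, with $\V=-\V$ and cardinal $d$. We call \emph{specification} a family of probability densities on $\R$ of the form
\begin{equation}\label{spec}
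f(y|x)=\frac{1}{Z(x)}\,K_0(y)\prod_{j\in\V}K_j(y,x_j),\qquad x\in\R^{\V},
\end{equation}
where the normalizing constant $Z(x)$ is finite for every $x$. A stationary field \emph{follows} $f$ if $f(\cdot|\tilde\xi_0)$ is a conditional density of $\xi_0$ given $(\xi_i,\ i\ne0)$. The dependence between a site and its neighbour $j$ is described by the log cross-ratios
\[
\Delta_j(y,y';u,u')=\log\frac{K_j(y,u)K_j(y',u')}{K_j(y,u')K_j(y',u)},
\]
which depend on $f$ only, and not on the choice of the factors in \eqref{spec}.

The order $p\in(0,1)$ is fixed throughout. With $\psi(z)=p-\mathbf 1_{\{z\le0\}}$, the quantile $\mu_p(x)$ is the root $q$ of
\[
\int\psi(y-q)f(y|x)\,dy=0 .
\]

\section{Main results}
A function $\varphi:\R\to\R$ is bi-Lipschitz if $c|u-v|\le|\varphi(u)-\varphi(v)|\le C|u-v|$ for some $c,C>0$ and all $u,v$. It is then a monotone bijection of $\R$. The smallest such $C$ is denoted by $\Lip(\varphi)$. We use the following hypotheses.
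\begin{description}
\item (A1) The functions $K_0$ and $K_j$ are positive and continuous, and $K_{-j}(y,u)=K_j(u,y)$.
\item (A2) $\Delta_j(y,y';u,u')\ne0$ for all $j\in\V$, $y<y'$ and $u<u'$.
\item (A3) $d\ge4$.
\item (A4) The function $\mu$ has the form \eqref{add}, and every $\varphi_j$ is bi-Lipschitz.
\end{description}

\noindent\textbf{Comments on the hypotheses:}\\
The identity in (A1) says that two neighbours see the same interaction. We do not assume that $K_j=K_{-j}$. If no two sites of $\V$ differ by an element of $\V$, the Hammersley--Clifford theorem \cite{Be} gives \eqref{spec} and (A1) for every stationary Markov field with positive finite-dimensional densities and a positive continuous conditional density. This covers the nearest neighbours in $\Z^N$ and the vicinity $\{-1,1\}^2$ of \cite{DT}.\\
By continuity, (A2) means that each $\Delta_j$ has a constant sign. Each interaction is thus strictly attractive or strictly repulsive in the likelihood ratio sense, and the sign may depend on the direction. Section 4 shows that neither (A2) nor (A3) can simply be dropped.

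\medskip
Our first result provides the reference function from which the models are built. When $T$ is linear, it is contained in \cite{PKL}.

\begin{theo}\label{ref}
Let $T$ be increasing and bi-Lipschitz with $T(0)=0$, and let $\tau>0$. There is a positive continuous function $\rho=\rho_{p,T,\tau}$, unique up to a constant factor, such that for every $m\in\R$ the function $\rho\,e^{mT/\tau}$ is integrable and, once normalized, has $p$th quantile $m$. Moreover,
\begin{equation}\label{shape}
y\longmapsto\log\rho(y)+\frac1\tau\int_0^y\big(T(y)-T(z)\big)\,dz\quad\text{is Lipschitz on }\R .
\end{equation}
\end{theo}

The next theorem is the main result.

\begin{theo}\label{main}
Assume (A3) and (A4).
\begin{description}
\item i) There is a specification satisfying (A1), (A2) and $\mu_p=\mu$ if and only if
\begin{equation}\label{form}
\varphi_j=b_jT\quad\text{and}\quad b_j=b_{-j}\qquad(j\in\V)
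\end{equation}
for some increasing bi-Lipschitz function $T$ and some nonzero numbers $b_j$.
\item ii) Suppose that \eqref{form} holds, and fix $T$. The specifications satisfying (A1), (A2) and $\mu_p=\mu$ are exactly
\begin{equation}\label{family}
f^{\tau}(y|x)\ \propto\ \rho_{p,T,\tau}(y)\,\exp\{T(y)\mu(x)/\tau\},\qquad\tau>0,
\end{equation}
and distinct values of $\tau$ give distinct specifications.
\end{description}
\end{theo}

The densities \eqref{family} are auto-models. The exponential family, which is the starting assumption in \cite{Be}, is here a consequence of the form of one quantile.

\begin{cor}\label{gauss}
Assume (A1)--(A3). If $\mu_p(x)=a+\sum_jb_jx_j$ for one order $p$, then $b_j=b_{-j}$, and there is $\tau>0$ such that $f(\cdot|x)$ is normal with variance $\tau$ and mean $\mu_p(x)-\sqrt\tau\,Q_p$ for every $x$. Here $Q_p$ is the $p$th quantile of the standard normal law.
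\end{cor}

The specifications \eqref{family} are realized by stationary fields under the condition familiar from autoregressions.

\begin{theo}\label{exist}
Assume (A3), (A4), \eqref{form} and $\sum_{j\in\V}\Lip(\varphi_j)<1$. For every $\tau>0$ there is a strictly stationary field on $\Z^N$ that follows $f^\tau$.
\end{theo}

\subsection{Prediction}
The predictive interval of \cite{DT} estimates $[\mu_{p_1}(\tilde\xi_0),\mu_{p_2}(\tilde\xi_0)]$. Its two bounds and the point predictor are treated there as three separate functions of $d$ variables. Under our hypotheses, additivity of any one of them determines the other two up to one number.

\begin{cor}\label{pred}
Assume (A1)--(A4) and $\mu_p=\mu$, and let $T$ and $\tau$ be given by Theorem \ref{main}.
\begin{description}
\item i) For every order $p'$ we have $\mu_{p'}=H\circ\mu_p$, where $H$ is increasing and depends only on $(p,p',T,\tau)$.
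\item ii) For $p_1<p_2$, the length $\mu_{p_2}(x)-\mu_{p_1}(x)$ is bounded and bounded away from zero on $\R^\V$.
\item iii) For every $x$,
\[
\tau=\frac{1}{f(\mu_p(x)|x)}\int\psi\big(y-\mu_p(x)\big)\big\{T(y)-T(\mu_p(x))\big\}f(y|x)\,dy .
\]
\end{description}
\end{cor}

In the affine case the interval is the Gaussian one, of constant length $\sqrt\tau\,(Q_{p_2}-Q_{p_1})$. Thus, under (A1)--(A3), a linear median predictor is exact only when it coincides with the conditional mean of a Gaussian conditional autoregression. It is never exact when the conditional laws are skewed or heavy-tailed.

\section{A study of examples}
\textbf{A bilateral threshold model.} Let $\V$ consist of the four nearest neighbours in $\Z^2$. Let $T(u)=u$ for $u\ge0$ and $T(u)=\lambda u$ for $u<0$, with $0<\lambda<1$. For $0<|b|<1/4$, Theorems \ref{main} and \ref{exist} give stationary fields whose conditional median is exactly $b\sum_jT(x_j)$. On the other hand, under (A1) and (A2), no conditional quantile can be additive with this threshold component in the vertical direction and a linear component in the horizontal one.

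\medskip
\noindent\textbf{Two neighbours.} Take $\V=\{-1,1\}$ and $f(y|x)\propto\exp\{-(y-x_{-1})^4-(y-x_1)^4\}$, the specification of a random walk. It satisfies (A1) and (A2). By symmetry its median is $(x_{-1}+x_1)/2$, but it is not normal. Corollary \ref{gauss} therefore fails without (A3).

\medskip
\noindent\textbf{Non-monotone interactions.} The specification $f(y|x)\propto\exp\{-y^2(1+\sum_jx_j^2)\}$ satisfies (A1). Its median is zero and its variance is not constant. Corollary \ref{gauss} therefore fails without (A2).

\medskip
\noindent\textbf{Incompatible interactions.} Let $T$ be as in Theorem \ref{ref} and not linear. The densities proportional to $\rho_{p,T,1}(y)\exp\{T(y)\sum_jx_j\}$ have the linear quantile $\sum_jx_j$, and they are not all normal. For $d\ge4$ they satisfy (A1)--(A3), except for the identity $K_{-j}(y,u)=K_j(u,y)$. Corollary \ref{gauss} is thus a consequence of spatial compatibility.

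\medskip
We do not know whether (A2) can be replaced in Corollary \ref{gauss} by the condition that all the $b_j$ are nonzero. Interactions among three or more sites, and components that are not bi-Lipschitz, are not covered by our results.

\section{Appendix}
The letters $c$ and $C$ stand for positive constants that may change from line to line, and $F\asymp G$ means $cG\le F\le CG$. We say that a function $h$ is \emph{balanced at $q$} if it is integrable and $\int\psi(y-q)h(y)\,dy=0$. For $q\le q'$ we have $\psi(y-q)-\psi(y-q')=\mathbf 1_{(q,q']}(y)$. Hence, if $h$ is balanced at $q$ and $Rh$ is balanced at $q'\ge q$,
\begin{equation}\label{B}
\int_q^{q'}Rh=\int\psi(y-q)\big(R(y)-R(q)\big)h(y)\,dy .
\end{equation}
The same holds for measures. If $R$ is strictly increasing, the weight $\psi(y-q)(R(y)-R(q))$ is positive for $y\ne q$. In particular, multiplying a positive density by a strictly increasing function moves its quantile strictly to the right, and a strictly decreasing function moves it strictly to the left.

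Until the end of the proof of Proposition \ref{liou}, we assume (A1)--(A4) and $\mu_p=\mu$. We use the coordinates $t_j=\varphi_j(x_j)$, with basis vectors $e_j$, and set
\[
f_t=f(\cdot|x),\qquad q(t)=a+\sum_jt_j,\qquad k_j(y,s)=K_j\big(y,\varphi_j^{-1}(s)\big).
\]
Thus $f_t$ is balanced at $q(t)$. For $s<s'$, the ratio $k_j(\cdot,s')/k_j(\cdot,s)$ is strictly monotone by (A2), and it is increasing since it moves the quantile to the right. Therefore
\[
\sigma_j([y,y']\times[s,s'])=\log\frac{k_j(y,s)k_j(y',s')}{k_j(y,s')k_j(y',s)}
\]
is a positive function of nondegenerate rectangles, additive under subdivision. By (A1), for compact intervals $E$ and $F$,
\begin{equation}\label{transp}
\sigma_j(E\times F)=\sigma_{-j}\big(\varphi_j^{-1}(F)\times\varphi_{-j}(E)\big).
\end{equation}

Given $t$ and two sites $j\ne l$, put $q=q(t)$ and
\[
A_s(y)=\frac{k_j(y,t_j+s)\,k_j(q,t_j)}{k_j(y,t_j)\,k_j(q,t_j+s)} .
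\]
Define $B_s$ in the same way with $l$ in place of $j$. Then $A_s(q)=1$, and $A_s(y)$ increases with $s$ if $y>q$ and decreases with $s$ if $y<q$. The same is true of $B_s$. With $t'=t+se_j+s'e_l$, the function $A_sB_{s'}f_t$ is proportional to $f_{t'}$, and
\begin{equation}\label{mass}
\int A_sB_{s'}f_t=f_t(q)/f_{t'}(q).
\end{equation}

\begin{lem}\label{two}
Let $h\ge0$ be continuous, and suppose that $A_sB_{s'}h$ is balanced at $q+s+s'$ for all real $s,s'$. Then, for every $S>0$,
\[
p\int_q^\infty(A_S-1)B_{-S}\,h\ \le\ S\,h(q)\ \le\ \int(1+A_S)(1+B_{-S})\,h .
\]
\end{lem}

\pf{Lemma \ref{two}}
Let $\delta=S/n$ and $s\in\{0,\delta,\dots,S-\delta\}$. The function $A_sB_{-s}h$ is balanced at $q$, and $A_{s+\delta}B_{-s}h$ is balanced at $q+\delta$. By \eqref{B},
\[
\int_q^{q+\delta}A_{s+\delta}B_{-s}h=\int|\psi(y-q)|\,|A_{s+\delta}-A_s|\,B_{-s}\,h\,dy .
\]
Sum over the $n$ values of $s$. On $[q,q+\delta]$ we have $B_{-S}\le A_{s+\delta}B_{-s}\le A_S$, so the left side tends to $Sh(q)$ as $n\to\infty$. On the right side, $B_{-s}$ lies between $1$ and $B_{-S}$, and $\sum_s|A_{s+\delta}-A_s|=|A_S-1|$. Both bounds follow.\fin

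In the next lemma, the coordinates of $t$ other than $t_j$ and $t_l$ are not required to be bounded.

\begin{lem}\label{dens}
Let $j\ne l$ and $r>0$.
\begin{description}
\item i) We have $f_t(y)\asymp1$, uniformly over $|t_j|,\,|t_l|,\,|y-q(t)|,\,|q(t)|\le r$.
\item ii) The restriction $|q(t)|\le r$ can be removed if, for every $r'>0$ and for some $n>0$,
\begin{equation}\label{unif}
\sup_{y}\,(\sigma_j+\sigma_l)([y,y+1]\times[-r',r'])<\infty,\qquad\inf_y\,\sigma_j([y,y+n]\times[-n,n])>0 .
\end{equation}
\end{description}
\end{lem}

\pf{Lemma \ref{dens}}
We shall use \eqref{unif} only for $y$ within a bounded distance of $q=q(t)$. In case i) this is available, with $n=1$, by continuity. So we treat both cases together.

We first show that if $t'$ is obtained from $t$ by bounded changes of $t_j$ and $t_l$, then
\begin{equation}\label{comp}
f_{t'}\asymp f_t\quad\text{within any fixed distance of }q .
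\end{equation}
It is enough to consider an increase of one coordinate. Then $R=f_{t'}/f_t$ is increasing, and with $q'=q(t')$,
\[
p=\int_{-\infty}^{q'}Rf_t\le R(q'),\qquad1\ge\int_q^\infty Rf_t\ge(1-p)R(q).
\]
By \eqref{unif}, $\log R$ has bounded oscillation within any fixed distance of $q$. This proves \eqref{comp}.

Changing $t_l$ by $y-q$ moves the quantile to $y$. By \eqref{comp}, it therefore suffices to bound $f_t(q)$. The upper bound follows from Lemma \ref{two} with $h=f_t$ and $S=1$, together with \eqref{mass} and \eqref{comp}.

For the lower bound we may assume, by \eqref{comp}, that $t_j=-n$; we change $t_l$ so as to keep $q$ fixed. By \eqref{unif}, $A_{2n}\ge1+c$ on $[q+n,\infty)$ and $A_{2n}\le C$ on $[q,q+2n]$. Then \eqref{B}, with $R=A_{2n}$, gives
\[
C\int_q^{q+2n}f_t\ge pc\int_{q+2n}^\infty f_t .
\]
The two integrals add up to $1-p$, so $\int_q^{q+2n}f_t\ge c$. Applying this to $t+ne_l$ and using \eqref{comp}, we get $\int_{q+n}^{q+3n}f_t\ge c$. On this last interval $A_{2n}-1\ge c$ and $B_{-2n}\ge c$. Lemma \ref{two} with $S=2n$ now gives $f_t(q)\ge c$.\fin

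We next control an interaction when the central value is bounded and the neighbour is arbitrary.

\begin{lem}\label{strip}
Let $i\in\V$.
\begin{description}
\item i) For every $r>0$ there is $C$ such that $\sigma_i([-r,r]\times[s,s+\delta])\le C\delta$ for all $s\in\R$ and $\delta>0$.
\item ii) There is $n$ such that $\inf_s\sigma_i([-n,n]\times[s-n,s+n])>0$.
\end{description}
\end{lem}

\pf{Lemma \ref{strip}}
By (A3) we can choose $i',j,l$ so that the four sites are distinct. Let $t(s)=se_i-(a+s)e_{i'}$. Its coordinates $j$ and $l$ vanish, and $q(t(s))=0$. So Lemma \ref{dens} i) applies uniformly in $s$.

i) By additivity we may assume $\delta\le1$. Let $t=t(s)$ and $R=f_{t+\delta e_i}/f_t$. By \eqref{B},
\[
C\delta\ge\int_0^\delta f_{t+\delta e_i}\ge p\big(R(r)-R(0)\big)\int_r^{r+1}f_t+(1-p)\big(R(0)-R(-r)\big)\int_{-r-1}^{-r}f_t .
\]
Hence $R(r)-R(-r)\le C\delta$. Since $R(-r)\ge c$, we obtain $\log(R(r)/R(-r))\le C\delta$.

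ii) Suppose that, for every integer $n$, there is $s_n$ with $\sigma_i([-n,n]\times[s_n-n,s_n+n])\le1/n$. Put $\nu_n=f_{t(s_n)}$. By Lemma \ref{dens} i), along a subsequence, $\nu_n$ converges weakly in $L^2$ on each compact interval to a function $\nu$ that is positive almost everywhere.

The functions $A=A_1$ and $B=B_1$ associated with $t(s_n)$ do not depend on $n$. For $\varepsilon\in\{0,1\}^2$ write $\kappa_\varepsilon=A^{\varepsilon_1}B^{\varepsilon_2}$ and $|\varepsilon|=\varepsilon_1+\varepsilon_2$. By \eqref{mass} and Lemma \ref{dens} i), $\int\kappa_\varepsilon\nu_n\le C$. Therefore $\kappa_\varepsilon\nu$ is integrable.

Fix $S>0$ and take $n>S+2$. Let $R_n^\pm$ be the ratio $k_i(\cdot,s_n\pm S)/k_i(\cdot,s_n)$, normalized to equal $1$ at $0$. Then $|\log R_n^\pm|\le1/n$ on $[-n,n]$, and $R_n^\pm\kappa_\varepsilon\nu_n$ is balanced at $|\varepsilon|\pm S$. Subtracting these two balance equations, we get
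\begin{equation}\label{escape}
\int_{|\varepsilon|-S}^{|\varepsilon|+S}\kappa_\varepsilon\nu_n=\int_{|y|>n}\kappa_\varepsilon w_n+O(1/n),\qquad w_n=\psi\cdot(R_n^+-R_n^-)\,\nu_n\ge0 .
\end{equation}
The function $w_n$ does not depend on $\varepsilon$. For $r>0$ consider
\[
\chi_r=\big(A-A(-r)\big)\Big(1-\frac{B}{B(r)}\Big)=\sum_\varepsilon c_\varepsilon\kappa_\varepsilon ,
\]
which is negative outside $[-r,r]$. Multiply \eqref{escape} by $c_\varepsilon$, sum over $\varepsilon$, let $n\to\infty$, and then let $S\to\infty$. This gives $\int\chi_r\nu\le0$.

Now $|\chi_r|\le(1+A)(1+B)$. As $r\to\infty$, $\chi_r$ tends to $(A-\inf A)(1-B/\sup B)$, where $B/\infty=0$. This limit is positive everywhere because $A$ and $B$ are strictly increasing. Dominated convergence gives a contradiction.\fin

Relation \eqref{transp} converts these bounds into bounds for arbitrary central values.

\begin{lem}\label{global}
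Let $j\in\V$ and $r>0$.
\begin{description}
\item i) $\sigma_j([y,y+\delta]\times[-r,r])\le C\delta$ for all $y\in\R$ and $\delta>0$.
\item ii) There is $n_0$ such that $\inf_{y,s}\sigma_j([y,y+n_0]\times[s,s+1])>0$.
\item iii) Uniformly over the vectors $t$ with at least two coordinates in $[-r,r]$,
\begin{equation}\label{tails}
f_t(y)\asymp1\ \text{ for }|y-q(t)|\le r,\qquad\int_{|y-q(t)|>z}f_t\le Ce^{-cz}\ \text{ for }z>0 .
\end{equation}
\end{description}
\end{lem}

\pf{Lemma \ref{global}}
Since the $\varphi_j$ are bi-Lipschitz, Lemma \ref{strip} and \eqref{transp} give i). They also give a number $n$ such that $\inf_y\sigma_j([y,y+n]\times[-n,n])>0$ for all $j$. Thus \eqref{unif} holds for every pair of sites, and Lemma \ref{dens} ii) gives the first half of \eqref{tails}.

Consider first a vector $t$ with $t_j=-n$ and $t_l=n$ for some $j\ne l$, and let $q=q(t)$. By additivity of $\sigma_j$ and $\sigma_l$, both $A_{2n}(q+z)$ and $B_{-2n}(q-z)$ are at least $ce^{cz}$ for $z>0$. By \eqref{mass}, $\int(A_{2n}+B_{-2n})f_t\le C$. Markov's inequality gives the tail bound in \eqref{tails} for such $t$, uniformly in the other coordinates.

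We now prove ii) for a site $i$. Choose three other sites $i',j,l$. Given real numbers $s$ and $q$, take $t$ with $t_i=s$, $t_j=-n$ and $t_l=n$, and choose $t_{i'}$ so that $q(t)=q$. Let $R=f_{t+e_i}/f_t$, so that $R(q)\le C$. By \eqref{B} and the tail bound just proved,
\begin{align*}
c\le\int_q^{q+1}f_{t+e_i}&\le R(q+z)-R(q-z)+\int_{|y-q|>z}\big(f_{t+e_i}+R(q)f_t\big)\\
&\le R(q+z)-R(q-z)+Ce^{-cz}.
\end{align*}
Fix $z$ large enough, independently of $s$ and $q$. Since $R(q-z)\le R(q)\le C$, we get $R(q+z)/R(q-z)\ge1+c$. This is ii), with $n_0=2z$.

Finally, let $|t_j|,|t_l|\le r$. By ii), $A_1(q+z)$ and $A_{-1}(q-z)$ are at least $ce^{cz}$. By \eqref{mass}, $\int(A_1+A_{-1})f_t\le C$. The tail bound follows in general.\fin

The next statement is the Liouville theorem announced in the introduction.

\begin{prop}\label{liou}
Let $f$ and $\bar f$ be two specifications that satisfy (A1), (A2) and $\mu_p=\mu$, with the same interactions $K_j$, $j\in\V$, but possibly different factors $K_0$. Let $t$ and $\bar t$ agree in two coordinates $j\ne l$, with $q(t)=q(\bar t\,)$. If $\log(\bar f_{\bar t}/f_t)$ is Lipschitz, then $\bar f_{\bar t}=f_t$.
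\end{prop}

\pf{Proposition \ref{liou}}
The function $g=\bar f_{\bar t}/(f_t+\bar f_{\bar t})$ is Lipschitz with values in $(0,1)$. We must show that it is constant. For $m\in\R$, let $h_m$ be the probability density proportional to
\[
(f_t+\bar f_{\bar t})\,\frac{k_l(\cdot,\,t_l+m-q(t))}{k_l(\cdot,t_l)} .
\]
With $v=(m-q(t))e_l$, the functions $(1-g)h_m$ and $gh_m$ are positive multiples of $f_{t+v}$ and $\bar f_{\bar t+v}$. So $h_m$ and $gh_m$ are balanced at $m$, and $h_{m'}/h_m$ is strictly increasing for $m<m'$. By Lemma \ref{global} iii), for every $r$ and uniformly in $m$,
\begin{equation}\label{hm}
h_m\asymp1\ \text{ on }[m-r,m+r],\qquad\int_{|y-m|>z}h_m\le Ce^{-cz}.
\end{equation}

Let $M=\sup g$. Apply Lemma \ref{two} at the point $t+v$, with $h=(M-g)h_m$ and $S=1$. By Lemma \ref{global} ii), $A_1-1\ge c$ on $[m+n_0,\infty)$. The function $B_{-1}$ is the ratio $h_{m-1}/h_m$ normalized at $m$, so it is controlled by \eqref{hm}. For every $L>0$ we obtain a constant $C_L$ such that
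\begin{equation}\label{harnack}
\int_{m+n_0}^{m+n_0+L}(M-g)\le C_L\,\big(M-g(m)\big),\qquad m\in\R .
\end{equation}

For $0<\gamma<1$, define
\[
\Phi_\gamma(m)=\int\psi(y-m)(\gamma-g)_+\,h_m\,dy=\int\psi(y-m)(g-\gamma)_+\,h_m\,dy .
\]
The two expressions agree because $(\gamma-g)h_m$ is balanced at $m$.

\medskip
\noindent\emph{Step 1: if $\Phi_\gamma(m_0)\ge0$ and $m_1>m_0$, then $\Phi_\gamma(m_1)\ge0$.}
For $m\in[m_0,m_1]$, put $\tilde h_m=h_m/h_m(m_1)$ and $\tilde\Phi(m)=\Phi_\gamma(m)/h_m(m_1)$. Take $q<q'=q+\delta$ in this interval. The ratio $R=\tilde h_{q'}/\tilde h_q$ is increasing and $R(m_1)=1$, so $R(q)\le1$. Let $\chi$ be one of the functions $(\gamma-g)_+$ and $(g-\gamma)_+$, chosen so that $\chi(q)=0$. Then $\chi\le C\delta$ on $[q,q']$, and
\[
\tilde\Phi(q')=R(q)\tilde\Phi(q)+\int\psi(y-q)\big(R-R(q)\big)\chi\,\tilde h_q\,dy-\int_q^{q'}\chi\,\tilde h_{q'}\ \ge\ R(q)\tilde\Phi(q)-C\delta^2 .
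\]
Iterating along a regular partition of mesh $\delta$ gives $\tilde\Phi(m_1)\ge-C\delta(m_1-m_0)$. Let $\delta\to0$.

\medskip
Suppose from now on that $\inf g<M$. Choose $\gamma_0\in(\inf g,M)$ larger than each of the two numbers $\limsup_{y\to+\infty}g$ and $\limsup_{y\to-\infty}g$ that is less than $M$.

\medskip
\noindent\emph{Step 2: $\Phi_\gamma(m)\le0$ for all $m$ and all $\gamma\in(\gamma_0,M)$.}
Otherwise, by continuity in $\gamma$, there are $m_0$ and $\gamma_0<\gamma_1<\gamma_2<M$ such that $\Phi_\gamma(m_0)>0$ for every $\gamma\in[\gamma_1,\gamma_2]$. By Step 1,
\begin{equation}\label{pos}
\Phi_\gamma(m)\ge0\qquad\text{for }m\ge m_0\text{ and }\gamma_1\le\gamma\le\gamma_2 .
\end{equation}
If $\limsup_{y\to+\infty}g<M$, then for large $m$ the function $(g-\gamma_1)_+$ vanishes on $[m,\infty)$ without vanishing identically. Hence $\Phi_{\gamma_1}(m)<0$, which contradicts \eqref{pos}.

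So $g(m)\to M$ along a sequence tending to $+\infty$. Since $M-g$ is nonnegative and Lipschitz, \eqref{harnack} shows that for every integer $L$ there are arbitrarily large $z$ with $g>\gamma_2$ on $[z-L,z]$. For such a $z$ and for integers $k\ge L$, let
\[
\eta_k=\min\Big(\gamma_2,\ \min_{[z-k,z]}g\Big),\qquad\text{so that }\eta_L=\gamma_2 .
\]
Suppose that $\eta_k\ge\gamma_1$ and $z-k\ge m_0$. The function $(\eta_k-g)_+$ is at most $1$ and vanishes on $[z-k,z]$. So \eqref{pos}, with $\gamma=\eta_k$ and $m=z-k$, and \eqref{hm} give
\[
(1-p)\int_{-\infty}^{z-k}(\eta_k-g)_+\,h_{z-k}\le\int_z^\infty h_{z-k}\le Ce^{-ck}.
\]
If $\eta_{k+1}<\eta_k$, then $g$ takes the value $\eta_{k+1}$ in $[z-k-1,z-k]$. By the Lipschitz property and \eqref{hm}, the left side is then at least $c(\eta_k-\eta_{k+1})^2$. In all cases,
\[
\eta_k-\eta_{k+1}\le Ce^{-ck/2},
\]
with constants that do not depend on $k$, $L$ or $z$. Choose $L$ such that $\sum_{k\ge L}Ce^{-ck/2}<\gamma_2-\gamma_1$. By induction on $k$, we have $g\ge\gamma_1$ on $[m_0,z]$. As $z$ can be arbitrarily large, $g\ge\gamma_1$ on $[m_0,\infty)$. Hence $\Phi_{\gamma_1}(m_0)\le0$, a contradiction.

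\medskip
\noindent\emph{Step 3: conclusion.}
Replace $(y,x,p)$ by $(-y,-x,1-p)$. This preserves the hypotheses and the conditions on $\gamma_0$, and it turns $\Phi_\gamma(m)$ into $-\Phi_\gamma(-m)$. So Step 2 also gives $\Phi_\gamma\ge0$. Fix $\gamma\in(\gamma_0,M)$. We have shown that $(\gamma-g)_+h_m$ is balanced at $m$ for every $m$. Take an interval $[q,q']$, $q<q'$, on which $g>\gamma$, and let $R=h_{q'}/h_q$. By \eqref{B},
\[
0=\int\psi(y-q)\big(R(y)-R(q)\big)(\gamma-g)_+\,h_q\,dy .
\]
Since $R$ is strictly increasing, $g\ge\gamma$ everywhere. This contradicts $\gamma>\inf g$.\fin

\pf{Theorem \ref{ref}}
Replacing $T$ by $T/\tau$, we may assume $\tau=1$.

\emph{Existence.} Let $\kappa(y,m)=\exp\{-\int_y^m(T(z)-T(y))\,dz\}$. As a function of $m$, it equals $1$ at $y$ and decreases to $0$ on each side of $y$. So we can define a Markov transition from $y$ to $Y'$ by
\[
\mathbf P(Y'\le m)=p\,\kappa(y,m)\quad(m\le y),\qquad\mathbf P(Y'>m)=(1-p)\,\kappa(y,m)\quad(m\ge y).
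\]
Projecting $Y'$ onto $[-n,n]$ gives a weakly continuous transition on a compact interval. It has an invariant probability $\lambda_n$, by the Krylov--Bogolyubov theorem. In the stationary regime, upward and downward crossings of a level $m\in(-n,n)$ have the same probability. This says exactly that $\kappa(\cdot,m)\lambda_n$ is balanced at $m$.

Let $\pi_n$ be the probability proportional to $\kappa(\cdot,0)\lambda_n$. Since $\kappa(y,m)=\kappa(y,0)\exp\{mT(y)-\int_0^mT\}$, the measure $e^{mT}\pi_n$ is balanced at $m$ for $|m|<n$. For $0\le m<n$, this gives
\[
p\int e^{mT}d\pi_n=\int_{(-\infty,m]}e^{mT}d\pi_n\le e^{mT(m)}.
\]
In the same way, $(1-p)\int e^{mT}d\pi_n\le e^{mT(m)}$ for $-n<m<0$. So $(\pi_n)$ is tight, and each $e^{mT}$ is uniformly integrable along it. Let $\pi$ be a weak limit point. Then every $e^{mT}$ is $\pi$-integrable, and the function $m\mapsto\int\psi(y-m)e^{mT}d\pi$ vanishes except possibly at the atoms of $\pi$. Its one-sided limits at $m$ differ by $e^{mT(m)}\pi(\{m\})$. Hence $\pi$ has no atom, and $e^{mT}\pi$ is balanced at $m$ for every $m$.

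Apply \eqref{B} to $e^{mT}\pi$ with $R=e^{\delta T}$, divide by $\delta$, and let $\delta\downarrow0$. The distribution function of $\pi$ has at $m$ the right derivative
\begin{equation}\label{rho}
\rho(m)=e^{-mT(m)}\int\psi(y-m)\big(T(y)-T(m)\big)e^{mT(y)}\,\pi(dy),
\end{equation}
which is positive and continuous in $m$. A continuous function with a continuous right derivative is of class $C^1$. Thus $\rho$ is a density of $\pi$, and it has the required property.

\emph{Property \eqref{shape}.} Let $\rho$ be any positive continuous solution. Put $D(m)=\int\rho e^{mT}$ and $h_m=\rho e^{mT}/D(m)$. Take any $\V$ with $d\ge4$. The specification proportional to $\rho(y)\prod_je^{T(y)T(x_j)}$ satisfies (A1) and (A2), and its quantile $\sum_jT(x_j)$ satisfies (A4). By Lemma \ref{global} iii), $h_m(m)\asymp1$ and $\int(y-m)^2h_m\,dy\le C$.

The computation leading to \eqref{rho} gives $h_m(m)=W(m,m)$, where
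\[
W(m,m')=\int\psi(y-m)\big(T(y)-T(m)\big)h_{m'}(y)\,dy .
\]
The function $\psi(y-m)(T(y)-T(m))$ is Lipschitz in $m$ and in $y$, with constant $\Lip(T)$. The derivative $\partial W/\partial m'$ is its covariance with $T$ under $h_{m'}$, and is therefore bounded. So $m\mapsto\log h_m(m)$ is Lipschitz. Also $(\log D)'(m)=\int Th_m=T(m)+O(1)$. Property \eqref{shape} now follows from
\[
\log\rho(m)+\int_0^m\big(T(m)-T(z)\big)dz=\log h_m(m)+\Big(\log D(m)-\int_0^mT\Big).
\]

\emph{Uniqueness.} If $\rho$ and $\bar\rho$ are two solutions, $\log(\bar\rho/\rho)$ is Lipschitz by \eqref{shape}. Apply Proposition \ref{liou} to the two specifications built from them as above, with $t=\bar t=0$. It shows that $\bar\rho/\rho$ is constant.\fin

\pf{Theorem \ref{main}}
Let $f$ satisfy (A1), (A2) and $\mu_p=\mu$. Suppose that $t$ and $\bar t$ differ in only two coordinates, and that $q(t)=q(\bar t\,)$. They agree in two other coordinates by (A3), and $\log(f_{\bar t}/f_t)$ is Lipschitz by Lemma \ref{global} i). Proposition \ref{liou}, with $\bar f=f$, gives $f_{\bar t}=f_t$. By repeating such moves, we see that $f_t$ depends on $t$ only through $\sum_jt_j$.

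Let $\Lambda_j(y,s)=\log\{k_j(y,s)k_j(0,0)/(k_j(y,0)k_j(0,s))\}$. Then $\Lambda_j(y,0)=0$, and
\[
\sum_j\Lambda_j(y,t_j)=\log\frac{f_t(y)f_0(0)}{f_t(0)f_0(y)}
\]
depends on $t$ only through $\sum_jt_j$. So the functions $\Lambda_j$ are all equal, and they are additive in $s$. By continuity, $\Lambda_j(y,s)=\theta(y)s$, where $\theta(0)=0$, and $\theta$ is strictly increasing because $\sigma_j>0$. In the original coordinates this reads $\Delta_j(0,y;0,u)=\theta(y)\varphi_j(u)$. The identity in (A1) becomes
\[
\theta(y)\varphi_j(u)=\theta(u)\varphi_{-j}(y),\qquad y,u\in\R .
\]
Hence $\varphi_j$ and $\varphi_{-j}$ are the same multiple of $\theta$. This proves \eqref{form}, and any function $T$ for which \eqref{form} holds equals $\tau\theta$ for some $\tau>0$.

It follows that $f(y|x)$ is proportional to $\rho(y)e^{T(y)\mu(x)/\tau}$, with $\rho=f_0e^{-aT/\tau}$. Since $\mu$ takes every real value, the uniqueness in Theorem \ref{ref} gives $f=f^\tau$.

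Conversely, assume \eqref{form}. Then $f^\tau$ has the form \eqref{spec}, with $K_0=\rho_{p,T,\tau}\,e^{aT/\tau}$ and $K_j(y,u)=\exp\{b_jT(y)T(u)/\tau\}$. It satisfies (A1) and (A2), and its $p$th quantile is $\mu$ by Theorem \ref{ref}. Its cross-ratios determine $\tau$.\fin

\pf{Corollary \ref{gauss}}
By (A2), $\mu_p$ is strictly monotone in each coordinate. So all the $b_j$ are nonzero and (A4) holds. Theorem \ref{main} applies with $T(y)=y$. The function $\rho(y)=\exp\{-(y+\sqrt\tau Q_p)^2/(2\tau)\}$ has the property stated in Theorem \ref{ref}, because $\rho(y)e^{my/\tau}$ is proportional to the normal density with mean $m-\sqrt\tau Q_p$ and variance $\tau$. The result follows from \eqref{family}.\fin

\pf{Theorem \ref{exist}}
Put $L=\Lip(T)$, $\beta=L\sum_j|b_j|<1$ and $\rho=\rho_{p,T,\tau}$. We have
\[
\int_0^y\big(T(y)-T(z)\big)dz=\int_0^{T(y)}T^{-1}(w)\,dw\ge\frac{T(y)^2}{2L}.
\]
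So \eqref{shape} gives $\log\rho(y)\le-T(y)^2/(2L\tau)+C(1+|y|)$. For $n$ large, consider the following function of a configuration $\omega$ on the torus $(\Z/n\Z)^N$:
\[
\prod_i\rho(\omega_i)\ \exp\Big\{\frac a\tau\sum_iT(\omega_i)+\frac1{2\tau}\sum_i\sum_{j\in\V}b_jT(\omega_i)T(\omega_{i+j})\Big\}.
\]
It is at most $\prod_i\exp\{-(1-\beta)T(\omega_i)^2/(2L\tau)+C(1+|\omega_i|)\}$. After normalization it therefore defines a translation invariant probability with finite moments. Its one-site conditional densities are given by $f^\tau$, since $b_j=b_{-j}$.

The density $f^\tau(\cdot|x)$ depends on $x$ only through $\mu(x)$, so \eqref{tails} holds for it uniformly in $x$. In particular $\int|y|f^\tau(y|x)\,dy\le C+|\mu(x)|$. Hence $\E|\omega_0|\le C+\beta\,\E|\omega_0|$, with $C$ independent of $n$. The periodic extensions of these fields to $\Z^N$ are thus tight, and every limit point is stationary.

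Let $F$ be a bounded continuous function of finitely many coordinates. For large $n$,
\[
\E F(\omega)=\E\int F\big(y,(\omega_i)_{i\ne0}\big)\,f^\tau\big(y\,|\,(\omega_j)_{j\in\V}\big)\,dy .
\]
The inner integral is a bounded continuous function of $\omega$, by Scheff\'e's lemma. So the identity passes to the limit, and the limit field follows $f^\tau$.\fin

\pf{Corollary \ref{pred}}
For i), let $H(m)$ be the quantile of order $p'$ of the density proportional to $\rho_{p,T,\tau}e^{mT/\tau}$. For ii), recall that \eqref{tails} holds uniformly in $x$. The tail bound keeps $\mu_{p_1}(x)$ and $\mu_{p_2}(x)$ within a fixed distance of $\mu_p(x)$. The upper bound on the density then keeps them apart. Statement iii) is \eqref{rho}, with $T/\tau$ in place of $T$ and $m=\mu_p(x)$.\fin

\end{document}
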